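\documentclass[pre]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\newcommand{\eps}{\varepsilon}

\title{Switching among unstable attractors can be a transient that selects a single pacemaker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks of pulse-coupled oscillators with delayed excitation possess unstable attractors, among which arbitrarily weak perturbations induce a switching that appears to be perpetual. We ask whether this switching ever ends in large networks, and in what state. We consider $N$ identical, globally and weakly coupled Mirollo-Strogatz oscillators with the standard logarithmic potential and a generic delay between $1/(K+1)$ and $2/(2K+1)$, where $K\geq2$. For an exponentially large family of unstable attractors with $K+1$ clusters, we determine the response to isolated random phase kicks of small size $\sigma$, applied just after the leading cluster fires. Almost every kick leads either to another member of the family or to a \textit{stable} orbit on which a single oscillator, left behind by the disintegrating cluster, paces the whole network. At fixed small coupling and for every sufficiently large $N$, the switching ends on such an orbit with probability one, and the mean number of switches lies between two positive powers of $1/\sigma$. If instead the coupling is small compared with $1/N$ and a nonresonance condition holds, it ends with the first kick.
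\end{abstract}

\maketitle

\textbf{A periodic orbit of a pulse-coupled network may attract a large set of states and still be left after the slightest perturbation, because one of its synchronized groups falls apart. The network then regroups and reaches another orbit of the same kind. Simulations suggest that this goes on forever. Here we follow the break-up exactly, for a family of such orbits in weakly coupled networks of arbitrarily large size. The early members of the dissolving group are collected by one pulse and the late members by another. Between them, one oscillator may stay behind and take over the task of triggering the rest of the network. Since a single oscillator cannot fall apart, the switching then stops. For the networks and isolated perturbations considered, we prove that in large networks this becomes rare as the perturbations become weak, and that it nevertheless happens eventually.}

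\section{Introduction}

Globally pulse-coupled oscillators of Mirollo-Strogatz type \cite{Mirollo} form synchronized clusters if their interactions are delayed \cite{Ernst}. Timme, Wolf, and Geisel \cite{TWGprl,TWG} discovered that, for excitatory coupling, many cluster states are \textit{unstable attractors}. They are attractors in the sense of Milnor \cite{Milnor}, yet almost every small perturbation splits a cluster and sends the network elsewhere. Under weak noise these authors observed a perpetual synchronization and desynchronization in networks of one hundred oscillators.

The existence of unstable attractors was subsequently proved for four oscillators by Ashwin and Timme \cite{Ashwin} and for networks of arbitrary size by Broer, Efstathiou, and Subramanian \cite{Broer}. The instability is tied to clusters that reach threshold without the help of a pulse \cite{TWG,Zou}. Exact results on where the perturbed trajectories go concern mainly small networks. Four oscillators can have two unstable attractors that are enclosed by each other's basins, so that the switching never ends \cite{Kirst}; see also \cite{BroerCycles}. The work closest to ours is that of Schittler Neves and Timme \cite{Neves09}, who determined the transitions for three kinds of cluster states of five oscillators. They found persistent switching, but also one case in which noise drives the network to a stable attractor. Transitions that sort an unstable cluster into an early and a late part have since been proposed as a means of computation \cite{Neves12}.

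In large networks, unstable attractors can collect nearly all random initial states \cite{TWG}, and one might expect stable attractors to be irrelevant there. A switching network, however, does not sample random states. It samples small neighborhoods of its attractors, and it does so again and again. We therefore ask: \textit{Does the switching of a large network find its own way to a stable state, and if so, to which state and after how many switches?}

We answer this question for the logarithmic potential used in \cite{TWG}, weak coupling, generic delays in an infinite sequence of intervals, and isolated phase kicks applied to an explicit family of unstable attractors. The delay and the total coupling strength are held fixed while the network size is arbitrarily large. The switching turns out to be a transient whose mean length is bounded above and below by powers of the inverse kick size. It ends on an orbit that is paced by one oscillator.

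Section \ref{sec:model} recalls the model, and section \ref{sec:result} states the result. In section \ref{sec:map} we derive an exact return map that remains valid throughout a switch. We use it in section \ref{sec:unstable} to construct the unstable attractors and to confine the perturbed trajectories. Section \ref{sec:stability} identifies their possible limits, and section \ref{sec:lifetime} bounds the probability that a kick ends the switching. Section \ref{sec:conclusions} discusses consequences and limitations.

\section{Mirollo-Strogatz model}
\label{sec:model}

Each of $N$ oscillators has a phase $\phi_i$ that grows at unit rate. When the phase reaches $1$, the oscillator fires: it is reset to $0$ and emits a pulse, which reaches all other oscillators after a delay $\tau$. A pulse raises the potential
\begin{equation}
U(\phi)=b^{-1}\ln\left(1+(e^b-1)\phi\right),\qquad b>0,
\end{equation}
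by $\eps/(N-1)$, where $\eps>0$. Simultaneous pulses add up. If they lift the potential to $1$ or beyond, the receiver fires at once, and we say that it is \textit{triggered}. Pulses that arrive at the moment of firing leave no trace after the reset. A state consists of the phases and the pulses in transit.

We use the abbreviations
\begin{equation}
x_0=\frac{1}{e^b-1},\quad x_1=x_0+1,\quad \kappa=b\eps,\quad \eta=\frac{\kappa}{N-1},\quad q=e^{\eta},\quad Q=q^{N-1}=e^{\kappa}.
\end{equation}
The variable $x=\phi+x_0$ grows at unit rate from the reset value $x_0$ to the threshold $x_1$, and every pulse multiplies it by $q$.

\section{Transient synchronization and desynchronization}
\label{sec:result}

Fix an integer $K\geq2$ and a compact interval
\begin{equation}
I\subset\left(\frac{1}{K+1},\,\frac{2}{2K+1}\right).
\end{equation}
For $\tau\in I$, the remainder $r=1-K\tau$ satisfies $\tau/2<r<\tau$. Given a tolerance $\rho>0$, an ordered partition $P=(S_0,\dots,S_K)$ of the oscillators is called \textit{admissible} if
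\begin{equation}
\bigl|\,|S_k|/N-\tau\,\bigr|\leq\rho\qquad\text{for }0\leq k\leq K-1 .
\end{equation}
The number of admissible partitions grows exponentially with $N$.

Two kinds of period-one orbits will appear. On the \textit{chain orbit} $\mathcal O(P)$, the clusters $S_0,\dots,S_K$ fire at times $0,\tau,\dots,K\tau$. The leading cluster $S_0$ reaches threshold on its own, and every other cluster is triggered by its predecessor. On a \textit{pacemaker orbit}, a single oscillator reaches threshold on its own and sets off a sequence of $K+1$ clusters in the same way.

A \textit{kick} adds independent amounts $\delta_i$, uniformly distributed on $[0,\sigma]$, to all phases. We apply it just after the leading cluster or the pacemaker has fired, and then let the network evolve without noise. Let $\pi(P,\sigma)$ be the probability that a kick to $\mathcal O(P)$ leads to a pacemaker orbit.

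\medskip
\noindent\textbf{Theorem.} \textit{Given $b$, $K$, and $I$, there are positive constants $\rho$, $\eps_0$, $N_0$, and $M$ with the following property. Let $0<\eps\leq\eps_0$ and $N\geq N_0$, and let $\tau\in I$ lie outside a finite set that depends on $\eps$ and $N$. Then, for every admissible $P$ and all sufficiently small $\sigma>0$:}
\begin{enumerate}
\item[(i)] \textit{The chain orbit $\mathcal O(P)$ exists and attracts an open set of states.}
\item[(ii)] \textit{Almost every kick to $\mathcal O(P)$ leads either to a pacemaker orbit or to a chain orbit $\mathcal O(P')$ with an admissible partition $P'=(S_1,\dots,S_{K-1},S',S'')$. In particular, $\mathcal O(P)$ is an unstable attractor. The pacemaker orbits reached are stable, and the network returns to them after every further kick.}
\item[(iii)] \textit{If $N\geq M\kappa^{-2}$, then}
\begin{equation}
\label{eq:main}
c_1\sigma^{\kappa}\leq\pi(P,\sigma)\leq c_2\sigma^{\beta},
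\end{equation}
\textit{where $c_1,c_2,\beta>0$ depend on $N$ and the model parameters, but not on $P$ or $\sigma$.}
\item[(iv)] \textit{If the distance from $N\tau+x_1$ to the nearest integer is at least $M\kappa N$, then $\pi(P,\sigma)=1$.}
\end{enumerate}

Suppose that the network is kicked, the orbit to which it converges is kicked in turn, and so on. This idealizes the protocol of Fig.~4 in \cite{TWG}. By (ii) it defines a Markov chain on finitely many orbits, in which the pacemaker orbits are absorbing. Let $\mathcal N$ be the number of kicks until absorption. In case (iii), the probability that $\mathcal N>n$ lies between $(1-c_2\sigma^\beta)^n$ and $(1-c_1\sigma^\kappa)^n$. Hence $\mathcal N$ is finite with probability one, and
\begin{equation}
c_2^{-1}\sigma^{-\beta}\leq\langle\mathcal N\rangle\leq c_1^{-1}\sigma^{-\kappa}.
\end{equation}

In the proof we put $\omega=\kappa+1/N$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $b$ and $I$. We first choose $\rho$ small, then $\eps_0$ and $N_0$ such that $\omega$ is small compared with $\rho$, and finally $M$ large. The bound on $\sigma$ may depend on all parameters.

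\section{Event-based return map}
\label{sec:map}

We divide the network into a \textit{chain} of synchronized clusters $D_1,\dots,D_{K-1}$ and a \textit{pool} containing the other $m$ oscillators. The relative sizes $\nu_k=|D_k|/N$ are within $\rho$ of $\tau$, so that $\mu=m/N=\tau+r+O(\rho)$. We call $D_1$ the \textit{head}. A cycle is \textit{regular} if, for a suitable origin of time, the following firings occur and there are no others in between.
\begin{enumerate}
\item The cluster $D_k$ has fired at time $-(K+1-k)\tau$.
\item Pool oscillator $i$ fires at time $u_i-\tau$, where $0\leq u_1\leq\dots\leq u_m\leq\tau$. Its pulse arrives at time $u_i$.
\item The head fires at a time $s\in(0,\tau)$, and each cluster of the chain triggers the next one.
\end{enumerate}
The origin of the next cycle is then at $T=s+K\tau$. Superscripts $+$ and $-$ refer to the next and the previous cycle.

We call $u_i$ the \textit{position} of oscillator $i$. Oscillators at position $0$ fire when the pulses of $D_{K-1}$ arrive. Oscillators at position $\tau$ fire when the pulses from position $0$ arrive. All others reach threshold on their own and are called \textit{interior}. Let $a$ be the number of oscillators at $0$ and $m-\ell$ the number at $\tau$, so that the interior ones are $a+1,\dots,\ell$. We shall always have $a\geq(r-K\rho)N$.

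Define
\begin{equation}
F(v)=\#\{i:u_i\leq v\},\qquad G(v)=\int_0^v q^{-F(t)}\,dt .
\end{equation}
If the head has $x=z$ just before time $0$, then it has $x=q^{F(v)}(z+G(v))$ at time $v$, until it fires. Its firing time $s$, and the number $j$ of pool pulses that it has received by then, are therefore
\begin{equation}
\label{eq:s}
s=\min\{v\geq0:\ z+G(v)\geq x_1q^{-F(v)}\},\qquad j=F(s).
\end{equation}

All pool pulses arrive before time $s+\tau$. From then until the next origin, only pulses of the chain arrive. Over this interval, $x$ is mapped to $q^{N-m}x+E$ for a pool oscillator if the threshold is ignored, where
\[
E=\tau\sum_{k=1}^{K-1}q^{|D_{k+1}|+\dots+|D_{K-1}|}.
\]
For a member of the head, which misses its own pulse, the map is $q^{N-m-1}x+E$. Taking into account that a pool oscillator also misses its own pulse, we obtain
\begin{align}
z^+&=Q\left[x_0q^{-j}+G(s+\tau)-G(s)\right]+E,\label{eq:z}\\
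\hat u_i&=\tau+x_1-E-Q\left[x_0+\tau-u_i+qG(s+\tau)-(q-1)G(u_i)\right],\label{eq:uhat}\\
u_i^+&=\min\{\max\{\hat u_i,0\},\tau\}.\label{eq:u}
\end{align}
For $u_i=\tau$, the term $x_0$ in (\ref{eq:uhat}) is replaced by $x_0q^{-a}$, because the $a$ pulses arriving at time $0$ are lost in the reset.

This map preserves the order of the positions. Moreover, as long as oscillators $k$ and $k+1$ stay interior, the gap $g_k=u_{k+1}-u_k$ obeys
\begin{equation}
\label{eq:gap}
g_k^+=\lambda_kg_k,\qquad\lambda_k=Q\left(1+(q-1)q^{-k}\right),
\end{equation}
whatever the rest of the network does. The multipliers satisfy $\lambda_1>\lambda_2>\dots>Q>1$. The expression for $N=6$ and $k=1$ agrees with the unstable eigenvalue computed in \cite{TWG}.

It remains to show that the assumed order of events reproduces itself. Put
\begin{equation}
d_i=u_i-s,\qquad\iota=j/N,\qquad w=\iota-\tau+x_0(\iota-\iota^-).
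\end{equation}

\medskip
\noindent\textbf{Lemma 1.} \textit{Suppose that the previous cycle was regular, that the present positions are given by (\ref{eq:u}) up to $O(\kappa\eta)$, and that at most one pulse reaches the head at its moment of firing. Then $s=r+O(\kappa)$, all positions have changed by $O(\kappa)$, and every interior oscillator satisfies}
\begin{equation}
\label{eq:drift}
d_i-d_i^-=\kappa(d_i^-+w)+O(\kappa\omega).
\end{equation}
\textit{If also $|w|\leq\rho$, the present cycle is regular, the next positions are given by (\ref{eq:u}), and oscillators at $0$ or $\tau$ stay there. These oscillators, and those in $D_2,\dots,D_{K-1}$, are at least $c\kappa$ below threshold before their triggering pulses and at least $c\kappa$ above it afterwards.}

\medskip
\noindent\textit{Proof.} An oscillator that is reset at time $t$ and then receives $O(N)$ pulses at times $t_p\leq t'$ has
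\begin{equation}
\label{eq:first}
x(t')=x_0+t'-t+\frac{\kappa}{N}\sum_p(x_0+t_p-t)+O(\kappa\omega).
\end{equation}
Thus all intervals between firings of an oscillator are $1+O(\kappa)$, which gives the first two assertions.

For the rest of this proof, measure time from the previous firing of the head. Between times $0$ and $T$, the head receives old pool pulses at times $d_i^-$ for $i>j^-$, chain pulses at times $k\tau$, and new pool pulses at times $T+d_i$ for $i\leq j$. Indices between $j$ and $j^-$ have $d_i=O(\kappa)$, and the head overshoots the threshold by $O(\eta)$ at most. Hence (\ref{eq:first}) gives
\begin{equation}
\label{eq:T}
T=1-\kappa(V+\tau+w)+O(\kappa\omega),\qquad V=x_0+\frac1N\sum_{i=1}^md_i+\tau\sum_{k=1}^{K-1}k\nu_k .
\end{equation}

An oscillator reset at a time $t\in[\tau,K\tau)$ receives one pulse from every other oscillator during $(t,t+T]$. Its excess $X(t)=x(t+T)-x_1$, with the threshold ignored, is
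\begin{equation}
\label{eq:X}
X(t)=T-1+\kappa\Bigl(V-t+\mu+\sum_{k\tau\leq t}\nu_k\Bigr)+O(\kappa\omega).
\end{equation}
A pool oscillator has $t=(K-1)\tau+u_i=1-\tau+d_i+O(\kappa)$. If its next position is interior, its interval between firings is therefore $T-X(t)=1-\kappa(V+\tau-d_i)+O(\kappa\omega)$. This step does not use (\ref{eq:T}). Apply it to the previous cycle, use $V^-=V+O(\kappa)$, and subtract (\ref{eq:T}). The result is (\ref{eq:drift}).

Now let $|w|\leq\rho$. For $t=k\tau$ with $1\leq k\leq K-1$, Eqs.~(\ref{eq:T}) and (\ref{eq:X}) give $X=\kappa(r+O(\rho))>0$. Just before the pulses of $D_k$ arrive, the excess is $\kappa(r-x_1\tau+O(\rho))<0$. Thus the clusters $D_2,\dots,D_{K-1}$ and the oscillators at position $0$ are triggered as claimed. The other pool oscillators have smaller $x$ and cannot fire earlier.

For $u_i<\tau$ the same equations give
\begin{equation}
\label{eq:move}
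\hat u_i=u_i+\kappa(u_i-r+w)+O(\kappa\omega).
\end{equation}
For $u_i=\tau$, the lost pulses add $\kappa x_0a/N$ to the right-hand side, so that $\hat u_i\geq\tau+c\kappa$. Any pool oscillator that has not fired before the next origin is then below threshold by at most $\kappa(\tau-r+x_0a/N+O(\rho))$. The pulses from position $0$ raise its $x$ by at least $\kappa(x_1a/N-O(\omega))$. The resulting excess is at least $\kappa(2r-\tau-O(\rho))>0$, so the oscillator is triggered at position $\tau$. \hfill$\square$

\section{Unstable attractors}
\label{sec:unstable}

Let $P$ be admissible. Take $D_k=S_{k-1}$ as the chain, and place $S_{K-1}$ at position $0$ and $S_K$ at position $\tau$. Without interior oscillators we have $j=a$ and $|w|=|a/N-\tau|\leq\rho$, so Lemma 1 applies in every cycle. Equations (\ref{eq:s}) and (\ref{eq:z}) reduce to
\begin{equation}
\label{eq:contr}
s^+=\mathrm{const}+Q(1-q^{a-m})\,s .
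\end{equation}
This is a contraction with a fixed point $r+O(\kappa)$. The fixed point is the orbit $\mathcal O(P)$, and every regular trajectory with these clusters converges to it.

To find an open set in its basin, take the state of $\mathcal O(P)$ shortly before $S_0$ fires. Only the pulses of $S_K$ are in transit. Advance one of them so that it arrives while $S_0$ has $x\in(x_1/q,x_1)$. This single pulse triggers all of $S_0$, and it continues to do so after any sufficiently small change of the phases and arrival times. The other oscillators deviate from $\mathcal O(P)$ by $O(\eta)$, which is less than the margins $c\kappa$ of Lemma 1. Hence $S_1,\dots,S_K$ are triggered and synchronized in turn, after which (\ref{eq:contr}) applies. This proves (i).

Now kick $\mathcal O(P)$. Because of the same margins, $S_1,\dots,S_K$ are triggered at their unperturbed times, which erases their perturbations. The next firing of oscillator $i\in S_0$ is advanced by $Q\delta_i$. We assume from now on that the $\delta_i$ are distinct, as they almost surely are.

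To follow this trajectory we divide the network differently, taking
\[
D_k=S_k\quad(1\leq k\leq K-1),\qquad\text{pool}=S_K\cup S_0 .
\]
In the last unperturbed cycle, numbered $-1$, the cluster $S_K$ is at position $0$, the cluster $S_0$ is at position $s$, and $j=m$. In cycle $0$, the members of $S_0$ have the distinct positions $s-Q\delta_i$. Their initial gaps $g_k(0)$ are $Q$ times the spacings of the ordered $\delta_i$. By (\ref{eq:gap}), interior positions remain distinct.

\medskip
\noindent\textbf{Lemma 2.} \textit{All cycles $n\geq0$ are regular and have $|w|\leq\rho$ and $j<m$. From some cycle on, $|\iota-\tau|\leq\rho$.}

\medskip
\noindent\textit{Proof.} For small $\sigma$, the positions of $S_0$ span at most $\kappa\eta$ during any prescribed number of initial cycles. Suppose that the head fired within this span in the previous cycle, as it did in cycle $-1$. Then (\ref{eq:drift}) gives $d_i=\kappa w+O(\kappa\omega)$ for all members of $S_0$.

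If $w>C\omega$, all these $d_i$ are positive. Then $j=|S_K|\leq j^-$, and so $w\leq r-\tau+O(\rho)<0$, a contradiction. If $w<-C\omega$, they are all negative. Then $j=m\geq j^-$, and so $w\geq\mu-\tau>0$, again a contradiction. Hence $w=O(\omega)$, that is,
\[
\iota-\tau=e^{-b}(\iota^--\tau)+O(\omega).
\]
It follows that $\iota-\tau=e^{-b(n+1)}(\mu-\tau)+O(\omega)$ in cycle $n$. In particular $|S_K|<j<m$, so the head again fires within the span. After a bounded number of cycles, $|\iota-\tau|\leq\rho$.

From then on the size of the span does not matter. Assume $|\iota^--\tau|\leq\rho$. If $j>j^-$, oscillator $i=j$ has $d_i^->0\geq d_i$, and (\ref{eq:drift}) implies $w\leq C\omega$. Therefore
\[
\iota^--\tau<\iota-\tau<w\leq C\omega .
\]
If $j<j^-$, oscillator $i=j^-$ likewise gives $-C\omega\leq w<\iota-\tau<\iota^--\tau$. If $j=j^-$, then $w=\iota-\tau=\iota^--\tau$. In each case $|w|\leq\rho$ and $|\iota-\tau|\leq\rho$, so Lemma 1 continues the induction. \hfill$\square$

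\medskip
Gaps between interior oscillators grow exponentially but cannot exceed $\tau$, and the positions $0$ and $\tau$ are absorbing. After finitely many cycles, \textit{at most one} oscillator is therefore interior. If none is, the pool consists of a cluster $S'$ at $0$ and a cluster $S''$ at $\tau$. Since $|S'|=j$, Lemma 2 shows that $P'=(S_1,\dots,S_{K-1},S',S'')$ is admissible. By (\ref{eq:contr}), the trajectory converges to $\mathcal O(P')$.

\section{Stability analysis}
\label{sec:stability}

We next determine when an interior oscillator can keep triggering the head. For interior $k$ put $y_k=z+G(u_k)$. By (\ref{eq:s}),
\begin{equation}
\label{eq:crit}
j\geq k\iff y_k\leq x_1q^{1-k},\qquad\qquad s\leq u_k\iff y_k\geq x_1q^{-k}.
\end{equation}
Let $\Lambda=x_1-Qx_0=1+O(\kappa)$. If $k$ stays interior, adding (\ref{eq:z}) and (\ref{eq:uhat}) gives
\begin{equation}
\label{eq:y}
y_k^+=Qx_0q^{-j}+\Lambda q^{-J_k},
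\end{equation}
where the real number $J_k$ is defined by
\begin{equation}
\label{eq:Jk}
\Lambda q^{-J_k}=\Lambda-(Q-1)\tau+Q\left[u_k-G(s)\right]-\left[u_k^+-G^+(u_k^+)\right]-Q(q-1)\left[G(s+\tau)-G(u_k)\right].
\end{equation}
For the step from cycle $-1$ to cycle $0$ there is an additional term $O(\sigma)$, which we absorb into the errors below. One may think of $J_k$ as the number of pool pulses that the head needs in order to keep pace with oscillator $k$.

Define $W$ by $\Lambda q^W=qx_1-Qx_0$, so that $W=1+x_0+O(\kappa)$. Inserting (\ref{eq:y}) into (\ref{eq:crit}) yields three rules:
\begin{enumerate}
\item[(R1)] If $j\geq k$ and $k\leq J_k+W$, then $j^+\geq k$.
\item[(R2)] If $j\leq k$ and $k>J_k+W$, then $j^+<k$.
\item[(R3)] If $j=k$ and $J_k<k<J_k+W$, then oscillator $k$ triggers the head in the next cycle.
\end{enumerate}
The window in (R3) is wider than one, so it always contains an integer. This is why a single pulse, however weak, can control a macroscopic cluster.

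As a reference configuration, place all interior oscillators at the position $s$ of the head's firing. By (\ref{eq:uhat}), this position is reproduced if $s=s(a,\ell)$ solves the linear equation
\begin{equation}
\label{eq:sal}
s=\tau+x_1-E-Q(x_0+\tau)+Q\left[(1-q^{-a})s-q^{1-\ell}(\tau-s)-q^{1-m}s\right].
\end{equation}
We have $s(a,\ell)=r+O(\kappa)$. The corresponding value $J=J(a,\ell)$ of $J_k$ is given by
\begin{equation}
\label{eq:Jal}
\Lambda q^{-J}=\Lambda-(Q-1)\tau+(Q-1)(1-q^{-a})s-Q(q-1)\left[q^{-\ell}(\tau-s)+q^{-m}s\right].
\end{equation}

\medskip
\noindent\textbf{Lemma 3.}
\begin{enumerate}
\item[(a)] \textit{If $|u_k-s|\leq\kappa\eta$, then $J_k=N\tau+O(\kappa N)$. Also $J(a,\ell)=N\tau+O(\kappa N)$.}
\item[(b)] \textit{With $a$ and $\ell$ treated as real variables, both derivatives of $s(a,\ell)$ are $O(\eta)$, and}
\[
c\kappa\leq-\partial_aJ\leq C\kappa,\qquad c\kappa\omega\leq-\partial_\ell J\leq C\kappa\omega .
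\]
\item[(c)] \textit{Suppose that all interior oscillators except at most one lie within $\kappa\eta$ of $s$, and that $k$ is among those that do. Then}
\[
|u_k^+-s(a,\ell)|\leq C\kappa\,|s-s(a,\ell)|+C\eta .
\]
\textit{If moreover $s-s(a,\ell)=O(\eta)$, then $J_k=J(a,\ell)+O(\kappa)$.}
\end{enumerate}

\noindent\textit{Proof.} (a) We have $u-G(u)=\eta\sum_i\max\{u-u_i,0\}+O(\kappa^2)$, and positions change by $O(\kappa)$ per cycle. The first two bracketed terms in (\ref{eq:Jk}) therefore cancel up to $O(\kappa^2)$. The right-hand side is $\Lambda-N\eta\tau+O(\kappa^2)$, and the same holds for (\ref{eq:Jal}).

(b) Differentiating (\ref{eq:sal}) gives $\partial_as=\eta(r+O(\kappa))$ and $\partial_\ell s=\eta(\tau-r+O(\kappa))$. The coefficient of $s$ in (\ref{eq:Jal}) lies between $c\kappa^2$ and $C\kappa^2$. At fixed $s$, the derivatives of (\ref{eq:Jal}) with respect to $a$ and $\ell$ are $\kappa\eta(r+O(\kappa))$ and $\eta^2(\tau-r+O(\kappa))$. All these contributions are positive. Dividing their sums by $\eta\Lambda q^{-J}$ gives the claim.

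(c) The exceptional oscillator changes $G$ by $O(\eta)$, and the right-hand side of (\ref{eq:sal}) has slope $O(\kappa)$. This gives the first assertion. If the exceptional oscillator is at position $v$, then
\[
u_k-G(s)=(1-q^{-a})s+(q^{-a}-q^{-a-1})\max\{s-v,0\}+O(\kappa\eta).
\]
The same formula, with $u_k^+$ and $v^+$ in place of $s$ and $v$, holds for $u_k^+-G^+(u_k^+)$. Since $u_k^+-s=O(\eta)$ and $v^+-v=O(\kappa)$, the right-hand sides of (\ref{eq:Jk}) and (\ref{eq:Jal}) differ by $O(\kappa\eta)$. \hfill$\square$

\medskip
We also need the response to a rigid shift of the interior oscillators. Compare two trajectories that agree in $a$, $\ell$, and $j$, in the interior gaps, and in whether the head is triggered. Let $\Delta u$, $\Delta d$, and $\Delta y$ be the differences of $u_k$, $d_k$, and $y_k$; they do not depend on the interior index $k$. The definition of $G$ gives
\[
\Delta G(u_k)=q^{-a}\Delta u,\quad \Delta G(s)=q^{-a}\Delta u-q^{-j}\Delta d,\quad \Delta G(s+\tau)=(q^{-a}-q^{-\ell}+q^{-m})\Delta u-q^{-m}\Delta d .
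\]
By (\ref{eq:s}), $\Delta d=0$ if the head is triggered, and $\Delta d=q^j\Delta y$ otherwise. Equations (\ref{eq:z}) and (\ref{eq:uhat}) give
\begin{equation}
\label{eq:lin}
\Delta u^+=Q(A\,\Delta u+B\,\Delta d),\qquad\Delta y^+=Q(\tilde A\,\Delta u+\tilde B_j\,\Delta d),
\end{equation}
with
\begin{align*}
A&=1-q^{-a}+q^{1-\ell}-q^{1-m}=\kappa\left[(a+m-\ell)/N+O(\omega)\right],&B&=q^{1-m},\\
\tilde A&=q^{-a^+}A-q^{-\ell}+q^{-m}=\kappa\left[a/N+O(\omega)\right],&\tilde B_j&=q^{-a^+}B+q^{-j}-q^{-m}.
\end{align*}
All four coefficients are positive, and $B$ and $\tilde B_j$ equal $1+O(\kappa)$.

If all interior oscillators share one position $u$, put $e=u-s(a,\ell)$. Comparison with the reference configuration then yields
\begin{equation}
\label{eq:aff}
e^+=Q(Ae+Bd),\qquad y^+=Qx_0q^{-j}+\Lambda q^{-J(a,\ell)}+Q(\tilde Ae+\tilde B_jd).
\end{equation}

\medskip
\noindent\textit{Proof of (ii).} It remains to treat trajectories on which exactly one oscillator $p$ stays interior forever. Then $a=p-1$ and $\ell=p$, and (\ref{eq:aff}) is a map of the plane $(e,y)$. By (\ref{eq:s}), $d$ is a continuous nondecreasing function of $y$ that vanishes precisely on $[x_1q^{-p},x_1q^{1-p}]$. We have $j=p-1$ for $d>0$ and $j=p$ otherwise. Thus the map preserves the componentwise order.

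We use the standard argument for planar monotone maps \cite{Smith}. Consider the increments $(\Delta e,\Delta y)$ between consecutive cycles. If they are ever both nonnegative or both nonpositive, they remain so. Otherwise their signs are always opposite. A change from one pattern of opposite signs to the other would require $A|\Delta e|<B|\Delta d|$ and $\tilde A|\Delta e|>\tilde B_p|\Delta d|$. This is impossible, because
\[
A\tilde B_p-\tilde AB=\kappa(r+O(\rho))>0 .
\]
Hence $e$ and $y$ are eventually monotone, and eventually one of the cases $d=0$, $d>0$, or $d<0$ holds permanently.

The last two cases have probability zero. To see this, record for every cycle the numbers $a$, $\ell$, and $j$, and whether the head is triggered. In these cases the record is eventually constant, so there are only countably many possible records. Suppose that two kicks with the same record differ by a nonzero multiple of $(1,\dots,1)$. They produce the same gaps. After ordering them suitably, we have $\Delta u>0$ and $\Delta y=q^{-a}\Delta u>0$ in cycle $0$. By (\ref{eq:lin}), both differences stay positive. In the final regime we therefore have $\Delta d=q^j\Delta y>0$ as well. For $\ell=a+1$,
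\[
A+B=1,\qquad q^j(\tilde A+\tilde B_j)=1+q^j(q^{-a}-q^{-a-1})>1 .
\]
Thus $\min\{\Delta u,\Delta d\}$ grows at least by the factor $Q$ in every cycle, although positions are bounded. This contradiction shows that every line parallel to $(1,\dots,1)$ contains at most countably many such kicks. By Fubini's theorem they form a null set.

If $d=0$ permanently, then $e^+=QAe$, so $e$ tends to zero exponentially. The limit is a pacemaker orbit, on which oscillator $p$ sets off the clusters $S_1,\dots,S_{K-1}$, the cluster at $0$, and the cluster at $\tau$. Passing to the limit in (\ref{eq:crit}) gives
\begin{equation}
\label{eq:window}
J(p-1,p)\leq p\leq J(p-1,p)+W .
\end{equation}
For given cluster sizes, the right-hand side of (\ref{eq:Jal}) is an affine function of $\tau$ with slope $-\kappa(1+O(\omega))\neq0$. Equality in (\ref{eq:window}) therefore occurs for only finitely many delays. These form the exceptional set of the theorem.

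For all other delays, every cluster of the pacemaker orbit is strictly below threshold before its triggering pulses and strictly above it afterwards. A sufficiently small perturbation of the phases is then erased from each cluster at its next firing. What remains is a small value of $e$ with $d=0$, and it decays. Since there are finitely many pacemaker orbits, one bound on $\sigma$ suffices for all of them. \hfill$\square$

\section{Lifetime of the switching}
\label{sec:lifetime}

We begin with very weak coupling, where the window of (R3) hardly moves during a switch.

\medskip
\noindent\textit{Proof of (iv).} The hypothesis implies $\kappa N\leq1/(2M)$. Let $p=\lfloor N\tau+x_1\rfloor$. For large $M$, Lemma 3(a) gives
\[
J_k<p<J_k+W<p+1\qquad\text{whenever }|u_k-s|\leq\kappa\eta .
\]
Choose $\sigma$ so small that $S_0$ spans at most $\kappa\eta$ during the first $N+1$ cycles. Starting from $j=m$, rule (R1) keeps $j\geq p$. Together with $j<m$ from Lemma 2, this keeps the head's firing within the span. Rule (R2) lowers $j$ in every cycle until $j=p$. From then on, (R3) shows that $p$ triggers the head in every cycle. Thus $p$ stays interior with $d_p=0$, and the trajectory converges to a pacemaker orbit. \hfill$\square$

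\medskip
Now assume $\kappa^2N\geq M$. By Lemma 3(b), the window moves down whenever an oscillator leaves for position $0$, and up whenever one leaves for position $\tau$. Each of these displacements, summed over a switch, is much larger than the width of the window. We show that they can be made to balance, and that they usually do not.

Put $\gamma=\kappa\eta/N$, and say that a gap \textit{opens} when it first exceeds $\gamma$. Oscillators joined by unopened gaps span at most $\kappa\eta$.

\medskip
\noindent\textit{Proof of the lower bound in (iii).} We first choose the future pacemaker. By Lemma 3, the function $p-J(p-1,p)$ increases in steps of $1+O(\kappa)$ and changes sign at $N\tau+O(\kappa N)$. Hence there is an integer $p=N\tau+O(\kappa N)$ such that $J_*=J(p-1,p)$ satisfies
\begin{equation}
\label{eq:p}
x_0/2\leq p-J_*\leq1+x_0/2+O(\kappa).
\end{equation}
Both $p-1-|S_K|$ and $m-p$ exceed $cN$. For large $M$, Lemma 3(b) therefore gives
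\[
J(|S_K|,m)\geq J_*+c\kappa N>p,\qquad J(p-1,m)\leq J_*-c\kappa^2N<p-x_0-\tfrac12 .
\]

Next we choose the order of departures. It is a lattice path from $(a,\ell)=(|S_K|,m)$ to $(p-1,p)$, and it has two parts. In the first part we keep $\ell=m$ and raise $a$ until $J(a,m)\leq p-x_0-\frac12$ for the first time. This happens at some $a_1\leq p-1$, with
\begin{equation}
\label{eq:corner}
p-J(a_1,m)=x_0+\tfrac12+O(\kappa).
\end{equation}
In the second part we raise $a$ by one if $J(a,\ell)>J_*$, and lower $\ell$ by one otherwise. Since $J$ decreases strictly in both arguments, this rule never takes $a$ above $p-1$ or $\ell$ below $p$ before the endpoint is reached. Each step moves $J$ in the direction of $J_*$, by $O(\kappa)$. With $c_0=\frac13\min\{x_0,1\}$, Eqs.~(\ref{eq:p}) and (\ref{eq:corner}) imply
\begin{equation}
\label{eq:path}
p-J<W-c_0\quad\text{on the whole path},\qquad p-J>c_0\quad\text{on its second part}.
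\end{equation}

Associate the step $a\to a+1$ with the gap $g_{a+1}$ and the step $\ell\to\ell-1$ with the gap $g_{\ell-1}$. Every gap of $S_0$ occurs exactly once. Choose an integer $R_1$ with $\gamma Q^{R_1}>1$, and put $R=R_1+N+1$. We claim that $p$ becomes the pacemaker if the gaps open after cycle $0$, in the order of the path, and at least $R$ cycles apart.

Call the oscillators joined to $p$ by unopened gaps the \textit{core}. We show by induction that the head fires within the span of the core, that $j\geq p$, and that $s-s(a,\ell)=O(\eta)$. All three statements hold in cycle $-1$, where $s=s(|S_K|,m)$.

While they hold, the core remains interior. After a gap has opened, (\ref{eq:gap}) then forces the oscillator on its outer side to reach $0$ or $\tau$ within $R_1$ cycles. Thus at most one interior oscillator is outside the core at any time, and $(a,\ell)$ follows the path. Lemma 3(c) gives $J_k=J(a,\ell)+O(\kappa)$ for all core members. By (\ref{eq:path}) and (R1), we get $j^+\geq p$.

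On the first part of the path, the core contains $p,\dots,m$. Since $p\leq j^+<m$, the head again fires within its span. The network then spends at least $N$ cycles at $(a_1,m)$ before the next gap opens. There, by (\ref{eq:corner}), every core index $k>p$ satisfies $k>J_k+W$. Hence (R2) lowers $j$ to $p$. From then on, (\ref{eq:path}) and (R3) show that $p$ triggers the head in every cycle.

In either part, $|s^+-u_p^+|\leq\kappa\eta$, and a step of the path changes $s(a,\ell)$ by $O(\eta)$. The contraction in Lemma 3(c) therefore keeps $s-s(a,\ell)=O(\eta)$, uniformly in time. This completes the induction and proves the claim.

Finally we estimate the probability of such kicks. Let $n_*$ be the least integer with $\lambda_{m-1}^{-n_*}\leq\sigma$. If $g_k$ belongs to the $i$th step of the path, put $n_k=n_*+iR$ and require
\begin{equation}
\label{eq:box}
\gamma\lambda_k^{-n_k}<g_k(0)\leq\gamma\lambda_k^{1-n_k}.
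\end{equation}
Then $g_k$ opens in cycle $n_k$. Moreover $g_k(0)\leq\gamma\sigma$, so the spacings of the kick add up to less than $\sigma/2$. In that region, the joint density of the $|S_0|-1$ spacings is at least $\sigma^{1-|S_0|}$. The probability of (\ref{eq:box}) is therefore at least $c_1\sigma^\alpha$, where $c_1>0$ does not depend on $\sigma$ and
\[
\alpha=\sum_{k=|S_K|+1}^{m-1}\left(\frac{\ln\lambda_k}{\ln\lambda_{m-1}}-1\right).
\]
By (\ref{eq:gap}), $\ln\lambda_k-\ln\lambda_{m-1}\leq(q-1)\kappa$ and $\ln\lambda_{m-1}\geq\kappa$. There are at most $(N-1)/2$ terms, each at most $q-1\leq2\eta$. Thus $\alpha\leq\kappa$. \hfill$\square$

\medskip
For a typical weak kick, the gaps open from front to back, because $\lambda_k$ decreases with $k$. The cluster is then cut at an index too small for (\ref{eq:window}).

\medskip
\noindent\textit{Proof of the upper bound in (iii).} Let $a_*$ be the least integer above $|S_K|$ with $a_*\geq J(a_*,m)+W+1$. Then $a_*=N\tau+O(\kappa N)$ and $a_*\leq J(a_*,m)+W+3$. For $|S_K|<p\leq a_*$ and large $M$, Lemma 3(b) gives
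\[
J(p-1,p)\geq J(a_*,m)+c\kappa^2N>a_*\geq p .
\]
By (\ref{eq:window}), no such $p$ can become the pacemaker. It suffices to show that, with high probability, the whole block $a_*+1,\dots,m$ reaches position $\tau$.

Choose $\beta>0$ such that $(1+\beta)\ln\lambda_{k+1}<\ln\lambda_k$ for all $1\leq k\leq N$. Except with probability at most $c_2\sigma^\beta$, all initial gaps lie between $\sigma^{1+\beta}$ and $Q\sigma$. Assume that they do, and let $n_1$ be the first cycle with $\lambda_{a_*}^{n_1}\sigma^{1+\beta}>1$. In cycle $n_1$, the oscillators $a_*$ and $a_*+1$ cannot both be interior. By the choice of $\beta$, as long as the block is interior, its gaps remain unopened until $L$ cycles after $n_1$, where $L\to\infty$ as $\sigma\to0$.

Since $j<m$, we have $u_m>s$, so no member of this narrow block can reach $0$. If oscillator $m$ reaches $\tau$, the rest of the block follows in the next cycle, by (\ref{eq:move}). It remains to exclude that the block is interior during all $L$ cycles. In that case $(a,\ell)=(a_*,m)$. Let $e$, $d$, and $y$ refer to the first member of the block. Then $d\geq-\kappa\eta$, and (\ref{eq:aff}) holds up to $O(\kappa\eta)$, with $\tilde B_a$ in place of $\tilde B_j$.

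Because $QA=O(\kappa)$, we have $e\geq-C\kappa\eta$ after $N$ cycles. From then on, every member $k$ of the block satisfies
\begin{equation}
\label{eq:escape}
y_k^+\geq y^+\geq Qx_0q^{-j}+\Lambda q^{-J(a_*,m)}+Q\tilde B_a\,d-C\kappa\eta .
\end{equation}
In particular, $J_k\leq J(a_*,m)+O(\kappa)<a_*-W$. Rule (R2) lowers $j$ to $a_*$ within $N$ more cycles and keeps it there. After that, $d>0$ and $d^+=q^ay^+-x_1$. Since
\[
Qq^a\tilde B_a=Q(1+q^{1-m}-q^{a-m})=1+\kappa\left(1-a/N+O(\omega)\right)>1,
\]
inequality (\ref{eq:escape}) gives $d^+\geq d+c\eta$. Thus $d$ would exceed $\tau$ within $O(1/\eta)$ further cycles. This is a contradiction once $\sigma$ is so small that $L$ exceeds the number of cycles used. \hfill$\square$

\medskip
There are finitely many admissible partitions, so $c_1$ and $c_2$ can be chosen independently of $P$. This completes the proof of the theorem.

\section{Conclusions and Discussion}
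\label{sec:conclusions}

Under the assumptions of the theorem, the mechanism that sustains the switching also ends it. The pulses of a dissolving cluster arrive one by one, and at most one of them triggers the next cluster. Its sender is held in place while its neighbors drift away. If it keeps this role until they are gone, it remains as a pacemaker.

In the large networks of part (iii), arbitrarily small kicks to any admissible chain orbit therefore reach the basin of a stable attractor with positive probability. No collection of these orbits forms a closed network in the sense of Ashwin and Timme \cite{Ashwin}. Nevertheless, any prescribed number of switches is completed with probability tending to one as $\sigma\to0$. The limits of weak perturbations and of many switches do not commute, so reducing the perturbations in a simulation of a given number of switches hides the end of the switching.

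The pacemaker orbits have a period strictly between $K\tau$ and $(K+1)\tau$. They are exceptions to the criterion of \cite{TWG} that a stable period-one orbit has a period that is a multiple of the delay, because a cluster of one oscillator cannot split. They also matter for computation by switching \cite{Neves12}. In the regime of part (iii), the rank order of the components of a kick does not determine its outcome, since both outcomes occur for every order.

Several restrictions remain. The delay $\tau=0.15$ used in \cite{TWG} belongs to our interval for $K=6$. However, we have not evaluated $\eps_0$ and $N_0$, and we make no claim about the simulations at $\eps=0.2$ and $N=100$. The constant $c_1$ furnished by our construction is extremely small for large $N$. We have not shown that typical random initial phases lead to the family studied here, nor have we decided the question for network sizes between those of parts (iii) and (iv). Finally, under continuous noise a second cluster can begin to dissolve before the first has been absorbed. Whether a pacemaker is still selected in that case, and for other potential functions, is left open.

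\end{document}
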